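\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Multi-Product Make-to-Stock System: \\ Equilibrium Joining through Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the equilibrium theorem of Kanavetas and Kosarevskaia for an unobservable two-product make-to-stock queue with Poisson arrivals, one exponential first-come-first-served server, linear waiting costs, and rewards above prices. The theorem states that an equilibrium in joining probabilities exists and is unique, except in one explicit zero-inventory case where the equilibria form a segment. We write the joining probabilities in closed form in terms of the server's spare capacity. The whole theorem then follows from the fact that a strictly increasing function passes a given level only once. The argument applies to any number of products.
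\end{abstract}

\section{Introduction}

When several products are made on one production line, each order delays the replenishment of all of them. A customer who cannot see the stock must therefore anticipate the decisions of every customer class before placing an order. A producer choosing inventory targets needs to know whether these decisions settle at an equilibrium, and whether the targets determine which one.

\textit{--~Make-to-stock queues.} The outstanding orders of a base-stock system can be treated as a queue; see \citet{Buzacott1993}. Customer delays can be computed by pairing each ordered unit with the demand that it eventually fills. We borrow this device from \citet{Axsater1990}; see also the survey of \citet{SimchiLevi2012}.

\textit{--~Strategic queues.} Join-or-balk decisions were studied by \citet{Naor1969} for an observable queue and by \citet{Edelson1975} for an unobservable one; \citet{HassinHaviv2003} give a general account. \citet{Oz2015} and \citet{Li2016} treat such decisions in single-product make-to-stock systems.

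\textit{--~Aggregative games.} If each payoff depends only on a player's own action and on the sum of all actions, one can fix the sum, solve for each action separately, and then require the actions to add up. This method is due to \citet{Selten1970} and \citet{Szidarovszky1977}; see also \citet{Cornes2005}. It is the method used here, although we invoke no theorem from that literature.

The closest work is that of \citet{KK2026}, to whom the two-product game and its solution are due. Their main result (Propositions~4.2--4.4) establishes existence of an equilibrium, proves uniqueness when at least one product is stocked, and lists all equilibria when neither is. They obtain the waiting time by summing a joint distribution of queue positions, and existence from Brouwer's theorem. For uniqueness they distinguish nine equilibrium patterns, bound the derivative of a composition of implicitly defined best responses, and treat boundary equilibria separately in three inventory regimes. One- and two-product systems are also the subject of the thesis of \citet{Sayin2026}, whose proofs we have not been able to compare with ours.

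We reprove the equilibrium theorem of \citep{KK2026} in full. Our contribution is to observe that, once the spare capacity of the server is held fixed, the indifference condition for a stocked product is equivalent to a \emph{linear} equation in its joining probability, whatever the inventory target. Its solution, capped at one, is monotone in the spare capacity. One argument then gives existence, uniqueness, and the exceptional segment, with no derivatives, no fixed-point theorem, and no separate boundary analysis. The only outside result we use is the sojourn-time distribution of the M/M/1 queue. We allow $n$ products because the proof is no longer than for two. The profit and welfare problems of \citep{KK2026} are not revisited.

Section~\ref{sec:model} describes the model and Section~\ref{sec:queue} gives the waiting time. Section~\ref{sec:customer} characterizes the equilibria and specializes the result to zero and positive inventory. Appendices~\ref{app:performance} and~\ref{app:strategic} contain the complete proofs.

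\section{Model Description}\label{sec:model}

There are $n\ge1$ products; the model of \citep{KK2026} is the case $n=2$. Product $i$ has target inventory level $S_i\in\{0,1,2,\dots\}$. Its potential customers form a Poisson process of rate $\Lambda_i>0$, and these processes are independent. A customer who joins pays $p_i$, earns a reward $R_i>p_i$, and incurs a cost $c_i>0$ per unit of waiting time. Balking yields zero.

Each joining customer sends one job for her product to a common server. Jobs are processed first-come-first-served (FCFS), with independent exponential service times of rate $\mu>0$. The customer takes a unit from stock if there is one, and is backlogged otherwise. A finished unit goes to the earliest backlogged customer of its type or, if there is none, into stock.

Customers do not see the state of the system. Type $i$ joins with probability $q_i$, and for a profile $q\in[0,1]^n$ we write
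\begin{equation}\label{eq:spare}
\lambda_i=\Lambda_iq_i,\qquad x=\mu-\sum_{i=1}^n\lambda_i .
\end{equation}
We call $x$ the \emph{spare capacity} of $q$. Only profiles with $x>0$ are admitted, since otherwise the queue has no steady state. Under the assumption $\sum_i\Lambda_i<\mu$ made in \citep{KK2026}, every profile is admitted. We do not need that assumption.

\section{Queueing Analysis}\label{sec:queue}

\subsection{Baseline Result}\label{sec:baseline}

The jobs of all types together form an M/M/1 FCFS queue with arrival rate $\mu-x$ and service rate $\mu$. In steady state, the time from the arrival of a job to its completion is exponential with rate $x$ \citep{Kleinrock1975}. This holds for each type, because the type of a job is independent of the queue it finds.

\subsection{Waiting Times}

\begin{proposition}[Waiting Time]\label{prop:wait}
Under a profile with spare capacity $x>0$, a type-$i$ customer who joins has steady-state expected waiting time
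\begin{equation}\label{eq:wait}
\mathbb{E}[W_i]=\frac1x\left(\frac{\lambda_i}{\lambda_i+x}\right)^{S_i},
\end{equation}
where $0^0=1$.
\end{proposition}

The proof, in Appendix~\ref{app:performance}, follows one unit from the customer who orders it to the customer who receives it. For two products $\lambda_i+x=\mu-\lambda_j$ with $j\ne i$, so \eqref{eq:wait} is Proposition~3.1 of \citep{KK2026}. Written in this form, it shows that the other classes affect type $i$ only through $x$.

\section{Strategic Customer Behavior}\label{sec:customer}

\subsection{Utility Functions and Response to Spare Capacity}

The expected utility of joining is $U_i=R_i-p_i-c_i\mathbb{E}[W_i]$. An admitted profile is a \emph{Nash equilibrium} if, for every $i$,
\begin{equation}\label{eq:NE}
U_i>0\ \Longrightarrow\ q_i=1,
\qquad\qquad
U_i<0\ \Longrightarrow\ q_i=0 .
\end{equation}
Put $\theta_i=c_i/(R_i-p_i)>0$. For $x>0$ and $S_i\ge1$, define
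\begin{equation}\label{eq:f}
g_i(x)=\frac{\Lambda_i}{x}\left[\left(\frac{\theta_i}{x}\right)^{1/S_i}-1\right],
\qquad
f_i(x)=\frac{1}{\max\{1,\,g_i(x)\}} .
\end{equation}
For $S_i=0$, let $f_i(x)=0$ if $x\le\theta_i$ and $f_i(x)=1$ if $x>\theta_i$. Finally, let
\[
J(x)=\{i:\ S_i=0,\ \theta_i=x\}.
\]

\begin{lemma}[Response to Spare Capacity]\label{lem:response}
Let $q$ have spare capacity $x>0$. For $i\in J(x)$, condition \eqref{eq:NE} holds automatically. For $i\notin J(x)$, it holds if and only if $q_i=f_i(x)$.
\end{lemma}

The proof is in Appendix~\ref{app:response}. It rests on one computation: $U_i$ has the sign of $1-q_ig_i(x)$ if $S_i\ge1$, and the sign of $x-\theta_i$ if $S_i=0$.

The lemma explains the role of inventory. Customers of a stocked product deplete their own stock, so even at fixed spare capacity they discourage one another, and only one joining probability is consistent. Customers of an unstocked product wait $1/x$ on average, however the load is divided among the types.

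\subsection{Nash Equilibrium Characterization}

\subsubsection{Existence and Classification}

It remains to make spare and used capacity add up to $\mu$. Let
\[
F(x)=x+\sum_{i=1}^n\Lambda_if_i(x),\qquad x>0,
\]
and let $F(x+)$ denote its limit from the right.

\begin{proposition}[Existence and Classification]\label{prop:main}
For any target inventory levels, there is exactly one $x^*>0$ with $F(x^*)\le\mu\le F(x^*+)$. A Nash equilibrium exists, and the equilibria are precisely the profiles $q\in[0,1]^n$ satisfying
\begin{equation}\label{eq:all}
q_i=f_i(x^*)\quad\text{for } i\notin J(x^*),
\qquad\qquad
\sum_{i\in J(x^*)}\Lambda_iq_i=\mu-F(x^*).
\end{equation}
\end{proposition}

\begin{proof}[Proof sketch]
The function $F$ increases strictly from $0$ to $\infty$, so it passes the level $\mu$ once, possibly at a jump. A jump at $x$ has height $\sum_{i\in J(x)}\Lambda_i$, and the indifferent types can fill any part of it. Appendix~\ref{app:main} gives the details.
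\end{proof}

All equilibria thus have the same spare capacity $x^*$. It can be located by bisection on $(0,\mu]$, for any number of products.

\subsubsection{Zero Inventory: A Segment or a Single Equilibrium}

\begin{proposition}\label{prop:zero}
Let $n=2$ and $S_1=S_2=0$, and number the products so that $\theta_1\le\theta_2$.
\begin{enumerate}
\item If $\theta_1=\theta_2$ and $\theta_1<\mu<\theta_1+\Lambda_1+\Lambda_2$, the Nash equilibria form the nondegenerate segment
\[
\{q\in[0,1]^2:\ \Lambda_1q_1+\Lambda_2q_2=\mu-\theta_1\}.
\]
\item In every other case the equilibrium is unique and is given by Table~\ref{tab:zero}.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{The equilibrium for $S_1=S_2=0$ and $\theta_1\le\theta_2$}
\label{tab:zero}
\medskip
\begin{tabular}{lccc}
\toprule
Range of $\mu$ & $q_1^*$ & $q_2^*$ & $x^*$\\
\midrule
$\mu\le\theta_1$ & $0$ & $0$ & $\mu$\\
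$\theta_1<\mu<\theta_1+\Lambda_1$ & $(\mu-\theta_1)/\Lambda_1$ & $0$ & $\theta_1$\\
$\theta_1+\Lambda_1\le\mu\le\theta_2+\Lambda_1$ & $1$ & $0$ & $\mu-\Lambda_1$\\
$\theta_2+\Lambda_1<\mu<\theta_2+\Lambda_1+\Lambda_2$ & $1$ & $(\mu-\Lambda_1-\theta_2)/\Lambda_2$ & $\theta_2$\\
$\mu\ge\theta_2+\Lambda_1+\Lambda_2$ & $1$ & $1$ & $\mu-\Lambda_1-\Lambda_2$\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:zero} reads this off from \eqref{eq:all}. The table, its mirror image for $\theta_2\le\theta_1$, and the segment account for all nine cells of Table~2 in \citep{KK2026}. As capacity grows, the type with the smaller $\theta_i$ enters first.

\subsubsection{Positive Inventory: A Single Equilibrium}

\begin{proposition}\label{prop:positive}
For any number of products:
\begin{enumerate}
\item If $S_i\ge1$, then $q_i=f_i(x^*)>0$ in every Nash equilibrium.
\item If the products with $S_i=0$ have pairwise distinct ratios $\theta_i$, the equilibrium is unique. In particular, it is unique when $n=2$ and at least one of $S_1,S_2$ is positive.
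\end{enumerate}
\end{proposition}

\begin{proof}
A stocked product does not belong to $J(x^*)$, and its $f_i$ is positive by \eqref{eq:f}. Under the hypothesis of part~2, $J(x^*)$ has at most one element, so \eqref{eq:all} determines every coordinate of $q$.
\end{proof}

For $n=2$, Propositions~\ref{prop:main}, \ref{prop:zero}, and~\ref{prop:positive} contain Propositions~4.2, 4.3, and~4.4 of \citep{KK2026}, respectively.

\section{Conclusion}

This paper derived the equilibrium theorem of Kanavetas and Kosarevskaia from the monotonicity of one explicit function of spare capacity. The derivation covers any number of products, and shows that multiple equilibria require two unstocked products with the same ratio of waiting cost to net reward. It relies on the common exponential service rate and on FCFS processing, which make the classes interact through a single number.

\begin{appendices}

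\section{System Performance Proof}\label{app:performance}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
If $S_i=0$, the customer waits for her own job, which takes time $1/x$ on average. If $S_i\ge1$ and $\lambda_i=0$, she finds full stock and does not wait. Both values agree with \eqref{eq:wait}.

Otherwise, start the system with full stock and no jobs, number the joining type-$i$ customers, and issue the identical type-$i$ units oldest first. The first $S_i$ customers take the initial stock, so customer $k+S_i$ receives the unit ordered by customer $k$. She waits $(T-A)^+$, where $T$ is the sojourn time of that job and $A$ is the time between the two customers' arrivals.

The variable $A$ is a sum of $S_i$ independent exponentials of rate $\lambda_i$. It is independent of $T$, because under FCFS later arrivals do not affect a job. In steady state $T$ is exponential with rate $x$ (Section~\ref{sec:baseline}), so $\mathbb{E}[(T-a)^+]=e^{-xa}/x$ for $a\ge0$. Hence
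\[
\mathbb{E}[W_i]=\frac1x\,\mathbb{E}\bigl[e^{-xA}\bigr]
=\frac1x\left(\frac{\lambda_i}{\lambda_i+x}\right)^{S_i}.\qedhere
\]
\end{proof}

\section{Strategic Behavior Proofs}\label{app:strategic}

\subsection{Response to Spare Capacity}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
By \eqref{eq:wait}, $U_i$ has the sign of
\[
1-\frac{\theta_i}{x}\left(\frac{\lambda_i}{\lambda_i+x}\right)^{S_i}.
\]
If $S_i=0$, this is the sign of $x-\theta_i$, which gives both claims for such $i$.

If $S_i\ge1$, take $S_i$-th roots of the two terms and multiply by $(\lambda_i+x)/x>0$. This shows that $U_i$ has the sign of
\[
1+\frac{\lambda_i}{x}-\frac{\lambda_i}{x}\left(\frac{\theta_i}{x}\right)^{1/S_i}=1-q_ig_i(x).
\]
The last expression cannot be negative when $q_i=0$. So \eqref{eq:NE} says that $q_ig_i(x)\le1$, with equality unless $q_i=1$. Since $0\le q_i\le1$, this is equivalent to $q_i\max\{1,g_i(x)\}=1$, that is, to $q_i=f_i(x)$.
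\end{proof}

\subsection{Existence and Classification}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textit{Step 1: The Crossing Point.}
Let $S_i\ge1$. On $(0,\theta_i)$, the function $g_i$ is a product of two positive decreasing functions, and it tends to $\infty$ as $x\downarrow0$. On $[\theta_i,\infty)$ we have $g_i\le0$ and $f_i=1$. Thus $f_i$ is continuous and nondecreasing, with $f_i(0+)=0$. For $S_i=0$, the function $f_i$ is a left-continuous unit step at $\theta_i>0$.

Consequently $F$ is strictly increasing and left-continuous, with
\[
F(0+)=0,\qquad F(x)\ge x,\qquad F(x+)-F(x)=\sum_{i\in J(x)}\Lambda_i .
\]
The point $x^*=\sup\{x>0:F(x)\le\mu\}$ therefore lies in $(0,\mu]$ and satisfies $F(x^*)\le\mu\le F(x^*+)$. No other point does, because $F(x+)<F(y)$ whenever $x<y$.

\medskip
\noindent
\textit{Step 2: The Equilibria.}
Note that $f_i(x)=0$ for $i\in J(x)$. By Lemma~\ref{lem:response} and \eqref{eq:spare}, a profile $q$ is an equilibrium with spare capacity $x>0$ if and only if
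\[
q_i=f_i(x)\quad\text{for } i\notin J(x),
\qquad\qquad
F(x)+\sum_{i\in J(x)}\Lambda_iq_i=\mu .
\]
As the coordinates $q_i$ with $i\in J(x)$ range over $[0,1]$, the left side of the last equation takes exactly the values in $[F(x),F(x+)]$. By Step~1, the system has a solution if and only if $x=x^*$, and it is then \eqref{eq:all}.
\end{proof}

\subsection{Zero Inventory}\label{app:zero}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
The system \eqref{eq:all} has more than one solution exactly when $J(x^*)=\{1,2\}$ and $F(x^*)<\mu<F(x^*+)$. The first condition means $x^*=\theta_1=\theta_2$. When $\theta_1=\theta_2$, we have $F(\theta_1)=\theta_1$ and $F(\theta_1+)=\theta_1+\Lambda_1+\Lambda_2$. The two conditions are therefore equivalent to the hypothesis of part~1, and \eqref{eq:all} is then the stated segment.

In all other cases the equilibrium is unique, and it suffices to exhibit it. The rows of Table~\ref{tab:zero} cover all $\mu>0$. In each row the listed profile has the listed spare capacity $x^*$, and it satisfies \eqref{eq:NE} because $U_i$ has the sign of $x^*-\theta_i$.
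\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Axs\"ater(1990)]{Axsater1990}
S.~Axs\"ater. Simple solution procedures for a class of two-echelon inventory problems. \emph{Operations Research}, 38(1):64--69, 1990.

\bibitem[Buzacott and Shanthikumar(1993)]{Buzacott1993}
J.~A. Buzacott and J.~G. Shanthikumar. \emph{Stochastic Models of Manufacturing Systems}. Prentice Hall, 1993.

\bibitem[Cornes and Hartley(2005)]{Cornes2005}
R.~Cornes and R.~Hartley. The geometry of aggregative games. Economics Discussion Paper EDP-0514, University of Manchester, 2005.

\bibitem[Edelson and Hildebrand(1975)]{Edelson1975}
N.~M. Edelson and D.~K. Hildebrand. Congestion tolls for Poisson queuing processes. \emph{Econometrica}, 43(1):81--92, 1975.

\bibitem[Hassin and Haviv(2003)]{HassinHaviv2003}
R.~Hassin and M.~Haviv. \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer, 2003.

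\bibitem[Kanavetas and Kosarevskaia(2026)]{KK2026}
O.~Kanavetas and E.~Kosarevskaia. Two-product make-to-stock system: Strategic joining and optimal inventory levels. arXiv:2601.08426, 2026.

\bibitem[Kleinrock(1975)]{Kleinrock1975}
L.~Kleinrock. \emph{Queueing Systems, Volume I: Theory}. Wiley, 1975.

\bibitem[Li et~al.(2016)]{Li2016}
Q.~Li, P.~Guo, C.-L. Li, and J.-S. Song. Equilibrium joining strategies and optimal control of a make-to-stock queue. \emph{Production and Operations Management}, 25(9):1513--1527, 2016.

\bibitem[Naor(1969)]{Naor1969}
P.~Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37(1):15--24, 1969.

\bibitem[\"Oz and Karaesmen(2015)]{Oz2015}
C.~\"Oz and F.~Karaesmen. On a production/inventory system with strategic customers and unobservable inventory levels. In \emph{SMMSO 2015}, pages 161--168. University of Thessaly Press, 2015.

\bibitem[Sayin(2026)]{Sayin2026}
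C.~\"O. Sayin. \emph{Unobservable and Observable Make-to-Stock Queueing Systems with One or Two Products}. Master's thesis, Leiden University, 2026. \url{https://hdl.handle.net/1887/4287559}.

\bibitem[Selten(1970)]{Selten1970}
R.~Selten. \emph{Preispolitik der Mehrproduktenunternehmung in der statischen Theorie}. Springer, 1970.

\bibitem[Simchi-Levi and Zhao(2012)]{SimchiLevi2012}
D.~Simchi-Levi and Y.~Zhao. Performance evaluation of stochastic multi-echelon inventory systems: A survey. \emph{Advances in Operations Research}, Article 126254, 2012.

\bibitem[Szidarovszky and Yakowitz(1977)]{Szidarovszky1977}
F.~Szidarovszky and S.~Yakowitz. A new proof of the existence and uniqueness of the Cournot equilibrium. \emph{International Economic Review}, 18(3):787--789, 1977.

\end{thebibliography}

\end{document}
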